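# Sharp convergence conditions for matching pursuit with nonlinear shrinkage in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dictionary; Matching pursuit; Shrinkage; Weak greedy algorithm; Convergence criterion

## Abstract

Zeng and Malgouyres proved that matching pursuit converges in a real Hilbert space when each correlation is passed through a non-decreasing function $\theta$ with $|\theta(t)|\le|t|$, and each selected atom is optimal up to a fixed factor $\alpha>0$. We determine how far each hypothesis can be relaxed while the other is kept.

Among the sign-preserving functions whose zero set is an interval, we characterize those for which convergence holds for all dictionaries, data and $\alpha>0$. The criterion consists of a positivity condition and an integral test. For arbitrary nonlinear shrinkage functions, which may vary with the iteration, we give a necessary and sufficient condition on a variable selection factor $\alpha_n$. For odd functions it becomes an explicit series test. One consequence is that any prescribed infinite set of good selections ensures convergence if the shrinkage is suitably chosen.

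Under the original hypotheses, we also show that the residuals have quadratic variation at most $4\|v\|^2/\alpha$, where $v$ is the datum.

## 1. Introduction

### 1.1. Recollection on greedy expansions

A basic task in sparse approximation is to expand a datum $v$ of a Hilbert space over a redundant family of unit vectors $(\psi_i)_{i\in I}$. The matching pursuit (MP) [9] repeatedly selects an atom that is well correlated with the residual and subtracts the projection on that atom. Its convergence goes back to Jones [6].

In the matching pursuit shrinkage (MPS) of Zeng and Malgouyres [16], the subtracted coefficient is a nonlinear function of the correlation. This is meant to reduce the harm done by poorly chosen atoms. The main theorem of [16] states that the residuals converge in norm for every shrinkage function and every fixed selection factor $\alpha>0$.

Three questions remain. Which functions can be used? How poor may the selections be for a given shrinkage? Can the convergence be quantified with no assumption on the datum? These are the subject of this paper.

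### 1.2. The algorithm

Table 1 describes the algorithm. The MPS of [16] is the case where $\theta_n=\theta$ is a shrinkage function and $\alpha_n=\alpha$.

**Table 1.** Matching pursuit with nonlinear updates.

- Input: a datum $v$, a dictionary $(\psi_i)_{i\in I}$, functions $\theta_n:\mathbb R\to\mathbb R$ and factors $\alpha_n\in[0,1]$.
- Set $R^0=v$. For $n=0,1,2,\dots$:
  1. Choose $\gamma_n\in I$ such that $M_n=\langle R^n,\psi_{\gamma_n}\rangle$ satisfies
  $$|M_n|\ge\alpha_n\sup_{i\in I}|\langle R^n,\psi_i\rangle|.\tag{1}$$
  2. Set $s_n=\theta_n(M_n)$ and $R^{n+1}=R^n-s_n\psi_{\gamma_n}$.

A *run* is any sequence produced in this way. It *converges* if $(R^n)$, or equivalently $\sum s_n\psi_{\gamma_n}$, converges in norm. "Every run" refers to all real Hilbert spaces, dictionaries, data and admissible choices of atoms.

We do not stop when $s_n=0$. For constant parameters this makes no difference to the results, since a stopped run can be continued by repeating its last atom, and the counterexamples of Section 3 have no zero step.

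### 1.3. Other convergence results

When $\theta_n$ is the identity, Table 1 is the weak greedy algorithm. Temlyakov [13] proved its convergence when $\sum\alpha_n/n=\infty$. Livshits and Temlyakov [8] showed that this is necessary for monotone $(\alpha_n)$. Temlyakov [14] then obtained a criterion for arbitrary $(\alpha_n)$: convergence holds if and only if
$$\liminf_{n\to\infty}\frac{a_n}{\alpha_n}\sum_{k\le n}a_k=0\quad\text{for every non-negative }(a_n)\in l^2.\tag{2}$$
Novikov [10] recently showed that (2) is equivalent to the following condition, whose sufficiency was known from [8]:
$$\sum_i\Big(2^{-i}\sum_{2^i\le k<2^{i+1}}\alpha_k^2\Big)^{1/2}=\infty.\tag{3}$$
Borodin and Kopecká [2] extended (2) to projections onto uniformly quasi-symmetric convex sets. In all these criteria each step is an exact projection.

Inexact coefficients are studied by Gribonval and Nielsen [4], by Galatenko and Livshits [3], and in [15]. These papers give sufficient conditions on the sequences of errors, with examples showing their sharpness. For a nonlinear $\theta$ the errors depend on the run, so such conditions do not characterize $\theta$. Rates of convergence for linear shrinkage and data in the convex hull of the dictionary can be found in [7,12].

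To our knowledge, no necessary and sufficient condition was available for nonlinear updates.

### 1.4. Notations

Hilbert spaces are real. A dictionary $\mathcal D=(\psi_i)_{i\in I}$ is a countable family of unit vectors, $V$ is its closed span, and $\|u\|_{\mathcal D}=\sup_i|\langle u,\psi_i\rangle|$. The canonical basis of $l^2$ is $(e_i)$. We set $\operatorname{sgn}(0)=1$. For a run we write
$$S_n=\sum_{k<n}|s_k|,\qquad \Delta_n=\|R^n\|^2-\|R^{n+1}\|^2=s_n(2M_n-s_n).\tag{4}$$

### 1.5. Overview

Section 2 introduces update functions, a class containing every non-decreasing function that vanishes at $0$. In Section 3 we characterize the update functions for which every run converges for every constant $\alpha>0$ (Theorem 1). In Section 4 we return to shrinkage functions and characterize convergence for arbitrary $(\theta_n)$ and $(\alpha_n)$ (Theorem 2). Section 5 turns this into an explicit test for odd shrinkage functions (Theorem 3) and applies it to poor selections. Section 6 bounds the quadratic variation of the residuals under the hypotheses of [16] (Theorem 4).

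Each of Theorems 1, 2 and 4 implies the main theorem of [16].

## 2. Update functions

### 2.1. Definitions

**Definition 1** ([16]). A *shrinkage function* is a non-decreasing $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$ for all $t$.

**Definition 2.** An *update function* is a function $\theta:\mathbb R\to\mathbb R$ such that $t\theta(t)\ge0$ for all $t$ and $\{t:\theta(t)=0\}$ is an interval containing $0$ (possibly $\{0\}$). For $x>0$ and $0<h\le T$ we set
$$\bar\theta(x)=\max(|\theta(x)|,|\theta(-x)|),\qquad \delta(x)=2x-\bar\theta(x),\qquad \kappa_T(h)=\inf_{h\le x\le T}\delta(x).$$

The function $\kappa_T$ is non-decreasing. It measures the distance to $\theta(t)=2t$, for which each step is a reflection. The two conditions of interest are
$$\kappa_T(h)>0\quad\text{for all }0<h\le T,\tag{C1}$$
$$\int_0^1\frac{\kappa_1(h)}{h^2}\,dh=+\infty.\tag{C2}$$

### 2.2. Examples

1. A shrinkage function has $\kappa_T(h)\ge h$, so it satisfies (C1) and (C2).

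2. For $\gamma>0$, let $\theta(t)=t\big(2-(2+\log_+(1/|t|))^{-\gamma}\big)$ and $\theta(0)=0$. Here $\kappa_T=\delta$, so (C1) holds, and (C2) holds exactly when $\gamma\le1$.

3. Let $p_0=1$ and $0<p_{k+1}\le p_k/2$, and let $(\delta_k)$ be non-increasing with $0<\delta_k\le p_{k+1}$. Set $\theta(p_k)=2p_k-\delta_k$ and $\theta(t)=t$ elsewhere. Then $\kappa_1=\delta_k$ on $(p_{k+1},p_k]$. So (C1) holds, and (C2) holds exactly when $\sum\delta_k/p_{k+1}=\infty$.

### 2.3. Two basic facts

If the $\theta_n$ are shrinkage functions, (4) gives
$$0\le s_nM_n\le\Delta_n\le2s_nM_n,\qquad\text{hence}\qquad\sum_ns_nM_n\le\|v\|^2.\tag{5}$$

The second fact is the argument of Jones [6], also used in [9,14,16].

**Lemma 1.** *If $(\|R^n\|)$ is non-increasing and the run does not converge, then $S_n\to\infty$ and $\liminf S_n\|R^n\|_{\mathcal D}>0$.*

**Proof.** If $(S_n)$ is bounded, the expansion converges absolutely. For $m<n$,
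$$\|R^m-R^n\|^2=\|R^m\|^2-\|R^n\|^2-2\langle R^n,R^m-R^n\rangle\le\|R^m\|^2-\ell^2+2S_n\|R^n\|_{\mathcal D},$$
where $\ell=\lim\|R^n\|$. Suppose that $S_n\|R^n\|_{\mathcal D}\to0$ along a subsequence. Comparing $R^m$ and $R^{m'}$ with $R^n$ along this subsequence gives
$$\|R^m-R^{m'}\|\le(\|R^m\|^2-\ell^2)^{1/2}+(\|R^{m'}\|^2-\ell^2)^{1/2}.$$
So $(R^n)$ is a Cauchy sequence. □

## 3. Convergence for a general update function

In this section $\theta_n=\theta$ and $\alpha_n=\alpha$ are constant.

**Theorem 1.** *Let $\theta$ be an update function. Every run converges, for every $\alpha\in(0,1]$, if and only if (C1) and (C2) hold. If (C1) holds and (C2) fails, there is a divergent run with $\alpha=1/5$.*

The main counterexample moves the residual along the quarter circles joining $e_j$ to $e_{j+1}$. This pattern comes from the examples of Hundal [5] and Borodin [1], which rely on a lack of symmetry. Here the motion is driven by near-reflections in an auxiliary plane.

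**Proof.** *Sufficiency.* By (C1) and (4), $\Delta_n\ge|s_n|\,\delta(|M_n|)\ge0$ when $M_n\neq0$, and $\Delta_n=0$ otherwise. So the norms are non-increasing and $|M_n|\le T:=\max(1,\|v\|)$.

Suppose that the run diverges. By Lemma 1 and (1), $S_n\to\infty$ and there are $a>0$ and $n_0$ such that $S_n>0$ and $|M_n|\ge a/S_n$ for $n\ge n_0$. Since $\kappa_T$ is non-decreasing,
$$\|v\|^2\ge\sum_{n\ge n_0}|s_n|\,\kappa_T(a/S_n)\ge\int_{S_{n_0}}^\infty\kappa_T(a/S)\,dS=a\int_0^{a/S_{n_0}}\frac{\kappa_T(h)}{h^2}\,dh.$$
For $h\le1$ we have $\kappa_T(h)=\min(\kappa_1(h),\kappa_T(1))$ and $\kappa_1(h)\le2h$. Hence $\kappa_T=\kappa_1$ near $0$, and the last integral is infinite by (C2). This is a contradiction.

*Necessity.* If $g$ is a unit vector and $\langle R,g\rangle=x>0$, one of the atoms $\pm g$ produces the step
$$R\mapsto R-\bar\theta(x)g.$$
This step lowers $\|R\|^2$ by $\bar\theta(x)\delta(x)$. We use only such steps, and the dictionary is the set of all atoms used. There are three cases.

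**Case 1: $\delta(x)\le0$ for some $x>0$.** Put $s=\bar\theta(x)\ge2x$. Choose $\lambda,\mu>0$ with $\lambda^2+\mu^2=1$ and $\lambda\mu=x/s$. Take $v=s\mu e_0$ and $g_n=\lambda e_n-\mu e_{n+1}$. By induction,
$$R^n=s(\mu-\lambda)\sum_{k<n}e_k+s\mu e_n,\qquad\langle R^n,g_n\rangle=x.$$
As $\|R^n\|_{\mathcal D}\le2s$, this is a run with $\alpha=x/(2s)$. All its steps have length $s$, so it diverges.

**Case 2: $\delta>0$ everywhere, but $\kappa_T(h)=0$ for some $0<h\le T$.** Choose $x_n\in[h,T]$ with $\delta(x_n)\le2^{-n-1}h$. Start in $\mathbb R^2$ with $\|v\|=2T$, and take unit vectors $g_n$ with $\langle R^n,g_n\rangle=x_n$. This is always possible: the total decrease of $\|R^n\|^2$ is at most $2Th\le2T^2$, so $\|R^n\|\ge T$. We obtain a run with $\alpha=h/(2T)$ whose steps have length at least $h$.

**Case 3: (C1) holds and (C2) fails.** Then $\sum_j2^j\kappa_1(2^{-j})<\infty$. Choose $q_j\in[2^{-j},1]$ with $\delta(q_j)\le2\kappa_1(2^{-j})$. Since $\delta(q_j)\to0$, (C1) forces $q_j\to0$. Put
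$$p_j=\max_{i\ge j}q_i,\qquad\sigma_j=\bar\theta(p_j),\qquad\delta_j=\delta(p_j).$$
Then $p_j$ is non-increasing and tends to $0$, $2^{-j}\le p_j\le1$, and $0<\delta_j\le2\kappa_1(2^{-j})$. Fix $J\ge0$ such that
$$\sum_{j\ge J}2^j\delta_j\le\frac1{100}.\tag{6}$$
For $j\ge J$ we get $p_j\le\sigma_j\le2$. Since $p_j\to0$ and the zero set of $\theta$ is an interval, $\bar\theta>0$ on $(0,\infty)$.

We work in $\mathbb R^2\oplus l^2$ and write the residual as $R=y+z$, with $y\in\mathbb R^2$ and $z\in l^2$. We use the following observation.

(∗) *Let $x>0$, $\|y\|\ge2x$, $\|z\|\le1$, and let $w\in l^2$ satisfy $\|w\|\le\min(x,1)/2$. Then there is $u\in\mathbb R^2$ such that $g=u+w$ is a unit vector and $\langle R,g\rangle=x$.*

Indeed, $|x-\langle z,w\rangle|\le3x/2\le\|y\|\sqrt{1-\|w\|^2}$. So a suitable $u$ exists on the circle of radius $\sqrt{1-\|w\|^2}$.

The datum is $v=y_0+e_J$ with $\|y_0\|=2p_J$. The run consists of phases $j=J,J+1,\dots$. Phase $j$ starts with $\|y\|\ge2p_j$ and $z=\rho e_j$, where $1/2\le\rho\le1$. It has two parts.

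(a) *Reducing $y$.* While $\|y\|>4p_j$, apply (∗) with $w=0$ and $x=2^kp_j$, where the integer $k\ge1$ is defined by $2x<\|y\|\le4x$. The vector $z$ is unchanged, and $\|y\|^2$ decreases by $\bar\theta(x)\delta(x)\in(0,x^2]$. Only finitely many values of $x$ occur, so this part terminates. Each step retains at least $3/4$ of $\|y\|^2$, so at the end
$$2p_j\le\|y\|\le4p_j.$$

(b) *Turning $z$.* Let $N_j=\lceil8\cdot2^j/\sigma_j\rceil$. For $0\le l\le N_j$, put
$$z_l=\rho_l\Big(\cos\frac{\pi l}{2N_j}\,e_j+\sin\frac{\pi l}{2N_j}\,e_{j+1}\Big),\qquad\rho_l^2=\rho^2-l\sigma_j\delta_j.$$
We have $N_j\sigma_j\delta_j\le10\cdot2^j\delta_j$. By (6), the total decrease of $\|z\|^2$ over all phases is at most $1/10$, so all the radii lie in $[1/2,1]$. Hence $\rho_l-\rho_{l+1}\le\sigma_j\delta_j$, and $w_l=(z_l-z_{l+1})/\sigma_j$ satisfies
$$\|w_l\|\le\delta_j+\frac{\pi}{2N_j\sigma_j}\le\Big(\frac1{100}+\frac\pi{16}\Big)2^{-j}\le2^{-j-1}.$$
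For $l=0,\dots,N_j-1$, apply (∗) with $x=p_j$ and $w=w_l$. The step sends $z_l$ to $z_{l+1}$. It lowers both $\|R\|^2$ and $\|z\|^2$ by $\sigma_j\delta_j$. Thus $\|y\|$ is unchanged, and (∗) remains applicable. At the end, the starting conditions of phase $j+1$ hold.

It remains to check (1) against all atoms, past and future. At any step of phase $i$ we have
$$z\in\operatorname{span}(e_i,e_{i+1}),\qquad\|y\|\le4x,\qquad x\ge p_i\ge2^{-i}.$$
An atom $\pm(u+w)$ of phase $j$ has $w\in\operatorname{span}(e_j,e_{j+1})$ and $\|w\|\le2^{-j-1}$. So $\langle z,w\rangle=0$ if $j\le i-2$, and $|\langle z,w\rangle|\le2^{-i}$ otherwise. Therefore
$$\|R\|_{\mathcal D}\le\|y\|+2^{-i}\le5x.$$
This is a run with $\alpha=1/5$. At the start of phase $j$ we have $z=\rho e_j$ with $\rho\ge1/2$, so the run diverges. □

**Remark 1.** Neither monotonicity nor the bound $|\theta(t)|\le|t|$ is needed for convergence. By Example 2, the ratio $\theta(t)/t$ may even tend to $2$ at the origin. On the other hand, Example 3 shows that changing the identity on an arbitrarily sparse sequence of points can destroy convergence, although every nonzero step still decreases the norm.

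## 4. Variable selection factors for shrinkage functions

From now on, the $\theta_n$ are shrinkage functions and $(\alpha_n)\subset[0,1]$ is arbitrary. When $\alpha_n=0$, any atom may be selected.

**Definition 3.** For a real sequence $(t_n)$, put $L_n=\sum_{k<n}|\theta_k(t_k)|$. The sequence is *critical* if there are $a>0$ and $n_0$ such that
$$\sum_nt_n\theta_n(t_n)<\infty,\qquad L_n\to\infty,\qquad|t_n|L_n\ge a\alpha_n\quad(n\ge n_0).\tag{7}$$

**Theorem 2.** *Let the $\theta_n$ be shrinkage functions. Every run converges if and only if there is no critical sequence. If a critical sequence exists, there is a run in $l^2$, with a dictionary spanning $l^2$, such that $R^n\to0$ weakly and $\|R^n\|\ge\|v\|/2>0$ for all $n$.*

For $\theta_n(t)=t$ this is equivalent to Temlyakov's criterion (2). In general we cannot rescale $(t_n)$, since the $\theta_n$ need not be homogeneous, continuous or odd. Moreover, a selected atom keeps part of its correlation after the step. The next lemma deals with both difficulties.

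For $r\in l^2$, let $|r|_*$ be the Euclidean norm of its two largest coordinates in modulus. This is the maximum of $|\langle r,g\rangle|$ over unit vectors $g$ with at most two nonzero coordinates, and $\|r\|_\infty\le|r|_*\le\sqrt2\|r\|_\infty$.

**Lemma 2.** *Let the $\theta_n$ be shrinkage functions, $(t_n)$ a real sequence, and $v\ne0$ a finitely supported vector. There are unit vectors $g_n$, each with at most two nonzero coordinates, such that the iteration*
$$R^0=v,\qquad M_n=\langle R^n,g_n\rangle,\qquad s_n=\theta_n(M_n),\qquad R^{n+1}=R^n-s_ng_n$$
*has the following properties.*

1. *$M_n=\operatorname{sgn}(t_n)\min(|t_n|,|R^n|_*)$.*
2. *$\|R^n\|_\infty$ is non-increasing.*
3. *For $j\ge0$, let $h_j=2^{-j}\|v\|_\infty$ and $I_j=\{n:h_j/2<\|R^n\|_\infty\le h_j\}$. Then $\sum_{n\in I_j}|s_n|\le60\|v\|^2/h_j$.*

The proof is given in Appendix A.1.

**Proof of Theorem 2.** If a run diverges, then $(M_n)$ is critical, by (5), Lemma 1 and (1).

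Conversely, let $(t_n)$ be critical and put $\rho^2=a/1000$. Enlarge $n_0$ so that $L_{n_0}>0$ and
$$\sum_{n\ge n_0}t_n\theta_n(t_n)\le\rho^2.$$
Let $v=h_0(e_1+\dots+e_K)$ with $h_0=\rho/\sqrt K$. Take $K$ so large that $\sqrt2h_0\le1$ and $h_0L_{n_0}\le a/8$. Apply Lemma 2 to the sequence equal to $1$ for $n<n_0$ and to $t_n$ for $n\ge n_0$. The dictionary consists of the $e_i$ and the $g_n$, so $\|\cdot\|_{\mathcal D}\le|\cdot|_*$.

*The norm stays large.* By (5), $\Delta_n\le2M_n^2\le4h_0^2$ for all $n$. By monotonicity of $\theta_n$, we also have $\Delta_n\le2t_n\theta_n(t_n)$ for $n\ge n_0$. Dominated convergence shows that $\sum\Delta_n\to0$ as $K\to\infty$. We fix $K$ so that $\|R^n\|\ge\rho/2$ for all $n$. In particular, every $n$ belongs to some $I_j$.

*The selections are admissible.* For $n<n_0$ we have $|M_n|=|R^n|_*$, so (1) holds.

For $k\in I_i$ with $k\ge n_0$, either $M_k=t_k$ or $|t_k|>|R^k|_*>h_i/2$. In both cases
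$$|\theta_k(t_k)|\le|s_k|+\frac2{h_i}\,t_k\theta_k(t_k).$$
Let $n\in I_j$ with $n\ge n_0$. Every $k<n$ lies in some $I_i$ with $i\le j$, so
$$L_n\le L_{n_0}+\sum_{i\le j}\frac{62\rho^2}{h_i}\le L_{n_0}+\frac{124\rho^2}{h_j}\le\frac a{4h_j}.$$
Hence $|R^n|_*\le\sqrt2h_j\le a/L_n$. By (7), $|t_n|\ge\alpha_n|R^n|_*$. It follows that $|M_n|\ge\alpha_n|R^n|_*$, which gives (1).

Finally, $\|R^n\|_\infty\le a/L_n\to0$. The bounded sequence $(R^n)$ therefore tends weakly to $0$, and it cannot converge in norm. □

**Remark 2.** If $\inf\alpha_n>0$, a critical sequence would satisfy $\sum_{n\ge n_1}(L_{n+1}-L_n)/L_n<\infty$ for some $n_1$. This is impossible when $L_n\to\infty$, and we recover the theorem of [16].

## 5. An explicit test specific to odd shrinkage functions

### 5.1. The test

For odd $\theta_n$, the auxiliary sequence can be eliminated. Given $c,h>0$, call a pair $(\varepsilon,N)\in(0,\infty)\times\mathbb N$ *admissible* if
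$$h\sum_{k<N}\theta_k(\varepsilon h)\ge c.$$
With the convention $\inf\emptyset=\infty$, define
$$\omega_c(h)=\min\Big\{1,\ \inf_{(\varepsilon,N)\text{ admissible}}\Big(\varepsilon+\sum_{k<N}\alpha_kh\,\theta_k(\alpha_kh)\Big)\Big\}.$$
When $\theta_k=\theta$, the best $N$ is $\lceil c/(h\theta(\varepsilon h))\rceil$, so only a minimization in $\varepsilon$ remains.

**Theorem 3.** *Let the $\theta_n$ be odd shrinkage functions. Every run converges if and only if*
$$\sum_{j\ge0}\omega_c(2^{-j})=+\infty\quad\text{for every }c>0.\tag{8}$$

**Proof.** Write $h_j=2^{-j}$ and $\varphi_k(t)=t\theta_k(t)$. By Theorem 2, it suffices to show that a critical sequence exists exactly when (8) fails.

*Suppose that $(t_n)$ is critical.* By oddness we may assume $t_n\ge0$. The numbers $\sigma_k=\theta_k(t_k)$ are bounded, because $\sigma_k^2\le\varphi_k(t_k)$. Let $N_j$ be the least $N$ with $L_N\ge a/h_j$, and let $B_j=[N_{j-1},N_j)$. For large $j$,
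$$\sum_{k\in B_j}\sigma_k\ge\frac a{2h_j}-\sup_k\sigma_k\ge\frac a{3h_j}.$$
Put $\varepsilon_j=\frac6a\sum_{k\in B_j}\varphi_k(t_k)$. These numbers are summable, and they are positive for large $j$.

The indices $k\in B_j$ with $t_k>\varepsilon_jh_j$ contribute at most $a/(6h_j)$ to $\sum_{B_j}\sigma_k$. The others satisfy $\sigma_k\le\theta_k(\varepsilon_jh_j)$. So $(\varepsilon_j,N_j)$ is admissible at $h_j$ with $c=a/6$, for all large $j$.

For $n_0\le k<N_j$, put $\lambda_{jk}=h_jL_k/a<1$. By (7), $\alpha_kh_j\le\lambda_{jk}t_k$, and hence
$$\varphi_k(\alpha_kh_j)\le\lambda_{jk}\varphi_k(t_k).$$
For fixed $k$, the $\lambda_{jk}$ with $N_j>k$ sum to at most $2$. Therefore
$$\sum_j\sum_{k<N_j}\varphi_k(\alpha_kh_j)\le n_0\sum_jh_j^2+2\sum_k\varphi_k(t_k)<\infty.$$
Thus (8) fails.

*Suppose that (8) fails for some $c$.* For $j\ge J$, with $J$ large enough, there are pairs $(\varepsilon_j,N_j)$, admissible at $h_j$, with $\varepsilon_j\le1$ and
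$$\sum_{j\ge J}\Big(\varepsilon_j+\sum_{k<N_j}\varphi_k(\alpha_kh_j)\Big)<\infty.$$
We may take $N_j$ minimal, and then $\sum_{k<N_j}\varphi_k(\varepsilon_jh_j)\le(c+1)\varepsilon_j$. Admissibility also gives $N_j\ge c/h_j^2$, so $N_j\to\infty$. Define
$$t_k=\max\{\max(\varepsilon_j,\alpha_k)\,h_j:\ j\ge J,\ N_j>k\}.$$
The maximum is attained because $h_j\to0$. We get
$$\sum_k\varphi_k(t_k)\le\sum_{j\ge J}\sum_{k<N_j}\big(\varphi_k(\varepsilon_jh_j)+\varphi_k(\alpha_kh_j)\big)<\infty.$$
Moreover, $L_{N_j}\ge c/h_j\to\infty$.

For $n\ge N_J$, let $j>J$ be the least index with $N_j>n$. Then $t_n\ge\alpha_nh_j$ and $L_n\ge L_{N_{j-1}}\ge c/(2h_j)$. So $t_nL_n\ge c\alpha_n/2$, and $(t_n)$ is critical. □

### 5.2. Shrinkage and poor selections

In this subsection $\theta_n=\theta$ does not depend on $n$.

**Corollary 1.** *Let $p\ge1$ and $\theta(t)=t\min(1,|t|^{p-1})$. Every run converges if and only if*
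$$\sum_{i\ge0}\Big(2^{-i}\sum_{k<2^i}\alpha_k^{\,p+1}\Big)^{1/(p+1)}=+\infty.$$

The proof is given in Appendix A.2. For $p=1$ the condition is equivalent to (3).

Suppose, for instance, that $\alpha_k\in\{0,1\}$ and that the proportion of ones among the first $N$ terms is of order $(\log N)^{-\gamma}$. The MP is guaranteed to converge exactly when $\gamma\le2$. The MPS of Corollary 1 is guaranteed to converge exactly when $\gamma\le p+1$. In this setting, a stronger shrinkage tolerates strictly more arbitrary selections. The first item below shows that there is no limit to this effect.

**Corollary 2.** *Let $(\alpha_n)\subset[0,1]$.*

1. *If $\limsup\alpha_n>0$, there is an odd, continuous, strictly increasing shrinkage function for which every run satisfies $\sum s_n\psi_{\gamma_n}=P_Vv$, the orthogonal projection of $v$ onto $V$.*
2. *If $\limsup\frac1N\sum_{k<N}\alpha_k>0$, every run converges for every odd shrinkage function.*
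3. *If $\alpha_n\to0$, there is an odd shrinkage function with a divergent run.*

**Proof.** *Item 1.* Choose an integer $m\ge0$ such that $G=\{k:\alpha_k\ge2^{-m}\}$ is infinite. Set $y_0=1$. Inductively, choose $0<y_{j+1}\le y_j/2$ so small that
$$\#\{k\in G:k<1/y_{j+1}\}\ge2^j/y_j.$$
Let $\theta$ be odd, equal to $y_j$ at $2^{-j}$, affine between these points, and equal to the identity on $[1,\infty)$.

Take $h=2^{m-j}\le\min(c,1)$. If $(\varepsilon,N)$ is admissible and $\varepsilon\le2^{-m-1}$, then $\theta(\varepsilon h)\le y_{j+1}$, so $N\ge1/y_{j+1}$. Each $k\in G$ satisfies $\alpha_kh\,\theta(\alpha_kh)\ge2^{-j}y_j$. Hence the sum in the definition of $\omega_c(h)$ is at least $1$. This shows that $\omega_c(h)\ge2^{-m-1}$, and (8) holds.

By (5), $M_n\to0$. So $\|R^n\|_{\mathcal D}\to0$ along $G$, and the limit of $R^n$ is orthogonal to $V$. Since $v-R^n\in V$, the sum of the expansion is $P_Vv$.

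*Item 2.* There is $b>0$ such that $\#\{k<N:\alpha_k\ge b\}\ge2bN$ for infinitely many $N$. Suppose that $(t_n)$ is critical, with $t_n\ge0$. Fix $m\ge n_0$ and put $E_m=\sum_{k\ge m}t_k\theta(t_k)$.

Take such an $N$ with $bN\ge m$ and $L_N\ge2L_m$, $L_N>0$, and put $y=ab/L_N$. By (7), at least $bN$ indices $k\in[m,N)$ have $t_k\ge y$. Thus $bNy\theta(y)\le E_m$. Since $y\theta(t_k)\le t_k\theta(t_k)+y\theta(y)$,
$$\frac{ab}2\le y(L_N-L_m)\le E_m+Ny\theta(y)\le\Big(1+\frac1b\Big)E_m.$$
This contradicts $E_m\to0$.

*Item 3.* Let $K_m=\#\{k:\alpha_k>1/m\}$. Let $\theta$ be odd, with
$$\theta(t)=\sum_{m\ge1}\frac{2^{-m}}{1+K_m}\,(t-1/m)_+\qquad(t\ge0).$$
This shrinkage function is positive on $(0,\infty)$, and $\sum_k\theta(\alpha_k)\le1$. Every $\varepsilon>0$ is admissible with some $N$, so $\omega_c(h)\le h$ for $h\le1$. Hence (8) fails. □

## 6. Bound on the variation of the residual

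We now strengthen the conclusion of [16] under its own hypotheses. An inequality of the following form was proved by Sakai [11] for quasi-periodic products of finitely many orthogonal projections, with a constant depending on the quasi-period.

**Theorem 4.** *Let the $\theta_n$ be shrinkage functions and let $\alpha_n\ge\alpha>0$. Every run satisfies, for all $m<n$,*
$$\|R^m-R^n\|^2\le\frac4\alpha\big(\|R^m\|^2-\|R^n\|^2\big).\tag{9}$$
*Consequently, for all $n_0<n_1<\cdots$,*
$$\sum_i\|R^{n_{i+1}}-R^{n_i}\|^2\le\frac4\alpha\|v\|^2.\tag{10}$$

**Proof.** Let $l$ minimize $|M_k|$ over $m\le k<n$. For every such $k$, (1) and (5) give
$$|\langle R^l,s_k\psi_{\gamma_k}\rangle|\le\frac{|s_k||M_l|}\alpha\le\frac{s_kM_k}\alpha\le\frac{\Delta_k}\alpha.$$
Put $A=\|R^m\|^2-\|R^l\|^2$ and $B=\|R^l\|^2-\|R^n\|^2$. Summing the last inequality over $m\le k<l$ and over $l\le k<n$, we obtain
$$\|R^m-R^l\|^2=A-2\langle R^l,R^m-R^l\rangle\le\Big(\frac2\alpha+1\Big)A,$$
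$$\|R^n-R^l\|^2=-B-2\langle R^l,R^n-R^l\rangle\le\Big(\frac2\alpha-1\Big)B.$$
The triangle and Cauchy–Schwarz inequalities yield $\|R^m-R^n\|^2\le\frac4\alpha(A+B)$, which is (9). Then (10) follows by telescoping. □

In particular, the residual moves by $\varepsilon$ or more on at most $4\|v\|^2/(\alpha\varepsilon^2)$ non-overlapping intervals of iterations, whatever the dictionary and the shrinkage.

**Remark 3.** The exponent $2$ in (10) cannot be lowered. For the MP in an orthonormal basis, the step lengths can form any non-increasing positive sequence in $l^2$.

The order $1/\alpha$ is also optimal. For $\alpha<1$, run the MP in $\mathbb R^2$ with $M_n=\alpha\|R^n\|$, always turning in the same direction. Each step turns the residual by $\arcsin\alpha$ and multiplies its squared norm by $1-\alpha^2$. For $n=\lceil\pi/(2\arcsin\alpha)\rceil$ we get $\|R^0-R^n\|^2\ge\|v\|^2$, whereas $\|v\|^2-\|R^n\|^2\le n\alpha^2\|v\|^2\le3\alpha\|v\|^2$. So the constant in (9) must be at least $1/(3\alpha)$.

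## 7. Conclusion and perspectives

We have replaced each hypothesis of the convergence theorem of [16] by an exact condition, and its conclusion by a uniform variation bound. For constant selection factors, the admissible update functions are those satisfying (C1) and (C2). For shrinkage functions, the admissible selection factors are described by Theorem 2, and explicitly by Theorem 3 in the odd case.

Two questions are left open.

- Theorem 1 concerns all values of $\alpha$ at once. It does not characterize the update functions that converge for one prescribed value, such as $\alpha=1$.
- Theorems 1 and 2 relax one hypothesis at a time. We do not have a joint criterion for variable $\alpha_n$ and nonlinear updates close to reflections.

## Appendix A

### A.1. Proof of Lemma 2

Spreading a vector over new coordinates by plane rotations is the idea behind the divergence examples in [8,14]. The construction below accepts arbitrary prescribed correlations and step lengths.

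Put $\rho=\|v\|$, $x=\min(|t_n|,|R^n|_*)$ and $s=|\theta_n(\operatorname{sgn}(t_n)x)|\le x$. We construct a unit vector $g$ with $\langle R^n,g\rangle=x$ and set $g_n=\operatorname{sgn}(t_n)g$. Then item 1 holds and $R^{n+1}=R^n-sg$. If $R^n=0$, any basis vector will do.

Suppose that $n\in I_j$ and write $h=h_j$. An index is *fresh* if it is outside the support of $v$ and has not yet been used. At the first step of $I_j$ we designate a fresh index as the *receiver*. Whenever the modulus of the receiver's coordinate exceeds $h/8$, we retire it and designate a fresh one.

By changing the signs of basis vectors, we may describe each step as if $R^n$ had non-negative coordinates. Let $p\in(h/2,h]$ be its largest coordinate. The vector $g$ is supported on the position of $p$ and one other position.

**(a) $x\le h/8$.** The other position is the receiver, with coordinate $q\le h/8$. Write $(p,q)=r(\cos\phi,\sin\phi)$ and $x=r\sin\beta$, with $\phi,\beta\in[0,\pi/6]$. Take
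$$g=(\sin(\phi+\beta),-\cos(\phi+\beta)).$$
Then $p$ decreases and stays positive. The coordinate $q$ increases by an amount in $[s/2,s]$, and stays at most $h/4$.

**(b) $h/8<x\le p$.** The other position is fresh, and
$$g=\big(x/p,-\sqrt{1-x^2/p^2}\big).$$
The first coordinate stays in $[0,p]$. The fresh coordinate becomes at most $x\sqrt{1-x^2/p^2}\le p/2\le h/2$.

**(c) $x>p$.** The other position carries the second largest coordinate $q$. Write $(p,q)=r(\cos\phi,\sin\phi)$, where $r=|R^n|_*\ge x$. Choose $\beta\in[0,\phi]$ with $r\cos(\phi-\beta)=x$, and take $g=(\cos\beta,\sin\beta)$. Both entries of
$$(p,q)-xg=r\sin(\phi-\beta)\,(-\sin\beta,\cos\beta)$$
have modulus at most $q$. Since $0\le s\le x$, convexity shows that neither coordinate increases in modulus.

In all cases, a coordinate that increases in modulus ends at most at $h/2$. This proves item 2 and shows that $I_j$ is an interval.

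For item 3, assume $I_j\ne\emptyset$, so that $h<2\rho$. By (5), the steps of types (b) and (c) in $I_j$ have total length at most $8\rho^2/h$.

Let $F$ be the set of positions whose modulus exceeds $h/2$ at the start of $I_j$. Throughout $I_j$, the largest coordinate has its position in $F$, and no coordinate in $F$ increases in modulus. In a step of type (a), the square of the receiver's coordinate gains at most what the square of the largest coordinate loses, because $\|R^n\|$ does not increase. So these gains total at most $\rho^2$.

Each retired receiver has gained at least $h^2/64$. The number of receivers during $I_j$ is therefore at most
$$64\rho^2/h^2+1\le68\rho^2/h^2.$$
Each has modulus at most $h/4$, so the sum of their moduli never exceeds $17\rho^2/h$.

This sum starts at $0$. It increases by at least $s/2$ in a step of type (a), and decreases by at most $s$ in any other step. Hence the steps of type (a) have total length at most $2(17+8)\rho^2/h$. Altogether,
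$$\sum_{n\in I_j}|s_n|\le58\rho^2/h.\qquad\square$$

### A.2. Proof of Corollary 1

Put $q=p+1$, $a_i=\sum_{k<2^i}\alpha_k^q$ and $\mu_i=(a_i/2^i)^{1/q}\le1$. For $h\le1$,
$$\omega_c(h)=\min\Big\{1,\ \inf_{N\ge1}\Big[\Big(\frac c{Nh^q}\Big)^{1/p}+h^q\sum_{k<N}\alpha_k^q\Big]\Big\}.$$
If all $\alpha_k$ vanish, so do $\omega_c$ and $\mu_i$. Otherwise $a_i>0$ for large $i$, and we define $\eta_i>0$ by
$$\eta_i^q=2^{-i}\mu_i^{-p}=2^{-i/q}a_i^{-p/q}.$$
Then $\eta_i^qa_i=\mu_i$ and $\eta_{i+1}\le2^{-1/q^2}\eta_i$. We consider only those $i$ for which $\eta_i\le1$.

Let $\eta_i/2<h\le\eta_i$. If $N\ge2^i$, the second term in the bracket is at least $2^{-q}\mu_i$. If $N<2^i$, the first is at least $c^{1/p}\mu_i$. So
$$\omega_c(h)\ge\min(2^{-q},c^{1/p})\,\mu_i.$$
Each interval $(\eta_i/2,\eta_i]$ contains a power of $2$, and each point lies in at most $q^2+1$ of these intervals. Hence $\sum\mu_i=\infty$ implies (8).

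Now let $\eta_{i+1}<h\le\eta_i$. The choice $N=2^i$ gives
$$\omega_c(h)\le(2c)^{1/p}\mu_{i+1}\Big(\frac{\eta_{i+1}}h\Big)^{q/p}+\mu_i\Big(\frac h{\eta_i}\Big)^q.$$
The sum of the right-hand side over the powers of $2$ in this interval is at most $2(2c)^{1/p}\mu_{i+1}+2\mu_i$. Hence $\sum\mu_i<\infty$ implies that (8) fails. Theorem 3 concludes the proof. □
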